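# Finite-time lower bounds for simulation-based optimization: the mixing-time exponent is 5/2

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the cost of simulation-based optimization grows with the mixing time of a Markov chain whose transitions depend on the parameter. The model is that of Kartikey and Bhatnagar: the objective $J$ is a long-run average cost, the transition matrix has three bounded derivatives, and the fundamental matrix has norm at most $\tau$. In dimension $d$, every algorithm needs $\tau^{5/2-O(1/d)}$ transitions to find a first-order stationary point to a fixed small accuracy. In every fixed dimension, $\tilde O(\tau^{5/2})$ transitions suffice. The dependence on $\tau$ is only linear when the transitions do not depend on the parameter. The lower bound holds for a known Gaussian policy with observed states, so it also covers policy gradient methods. The upper bound rests on a sharp Bernstein-type inequality: the $k$-th derivative of $J$ is $O(\tau^{k/2})$ for any number of states, whereas the usual perturbation argument gives $O(\tau^k)$. We also obtain the minimax errors of gradient and Hessian estimation, up to logarithms.

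## 1. INTRODUCTION

Stochastic approximation is often used to tune a system that can only be simulated. The system is a Markov chain whose transition probabilities depend on a parameter $\theta$. The objective $J(\theta)$ is its long-run average cost, and the optimizer sees a single stream of costs. Smoothed functional (SF) methods estimate the gradient and Hessian of $J$ from this stream by perturbing $\theta$ at random [2].

Kartikey and Bhatnagar [1] recently studied two such methods, GSF1 and NSF1, and stated a rate close to $T^{-2/5}$ for $\min_{m\le T}\mathbb E\|\nabla J(\theta(m))\|^2$. They assume that the fundamental matrix is bounded and that the transition probabilities and costs are three times continuously differentiable. Their constants are implicit. Chief among them is the bound $\tau$ on the fundamental matrix, which plays the role of a mixing time.

The regularity lemma of [1] differentiates the stationary distribution, and each derivative brings another factor of the fundamental matrix. This yields Lipschitz constants of order $\tau^2$ for the gradient and $\tau^3$ for the Hessian. The lower bounds known to us for optimization under Markov noise are only linear in $\tau$. We ask what the two assumptions really cost, for the best possible algorithm.

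Our contributions are as follows.

- We prove $\|\nabla^kJ\|=O(\tau^{k/2})$, independently of the number of states, and show that two states attain this order (Theorem 1).
- For $T\ge\tau^2$, we show that the minimax mean-squared errors are $(\tau^2/T)^{2/3}$ for the gradient and $(\tau^5/T)^{1/3}$ for the Hessian, up to logarithms (Theorem 2).
- We find an $\varepsilon$-stationary point in $\tilde O(\tau^{5/2}\varepsilon^{-9/2})$ transitions. The bound approaches $\tau^{5/2}\varepsilon^{-3}$ as the kernel becomes smoother (Theorem 3).
- Our main result is that every algorithm needs $\tau(\sqrt\tau/\varepsilon)^{3-O(1/d)}$ transitions, however smooth the kernel is (Theorem 4).
- We show that three derivatives are needed for the exponent $5/2$. With two, the exponent is at least $3$ (Proposition 1).

## 2. Related Work

When the chain does not depend on the parameter, the optimal dependence of first-order methods on the mixing time is linear [3, 4]. For zeroth-order methods on strongly convex problems, it can even be absorbed by the dimension [5]. For parameter-dependent chains, Liu, Li and Wai [6] obtain a derivative-free rate of $T^{-1/3}$, up to logarithms. They treat the smoothness of $J$ as a separate constant, while we derive it from the kernel. Tabular average-reward problems also have complexity linear in the mixing time, but with a factor equal to the number of state-action pairs [7]. Our bounds do not involve the number of states.

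Derivative formulas based on the fundamental matrix go back to Schweitzer [8]. Square-root savings are known when the score function is assumed to be controlled. Dupuis et al. [9] bound a first derivative through an autocorrelation time and a Fisher information. Yuan, Gower and Lazaric [10] use orthogonality of scores to improve the smoothness constant of discounted objectives. These are the closest antecedents of Theorem 1. We assume nothing about scores, deduce the required control from Glaeser's inequality for nonnegative functions [11], and treat all orders at once.

For fixed $\tau$, the powers of $T$ in Theorem 2 are the familiar nonparametric ones; compare Polyak and Tsybakov [12]. Our algorithm combines high-order local models, as in [13], with Ekeland's penalized minimization.

Hiding a valley in a sloping background is an idea of Vavasis [14], developed in [15, 16]. Recent work gives sharp fixed-dimension bounds for exact oracles [17]. Revealing a hard function one stage at a time is the method of [18, 19], and [19] slows each stage with noise. Our lower bound uses both ideas. The oracles in those papers do not arise from Markov chains, so their results give no dependence on $\tau$.

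## 3. Simulation Model and the Local Polynomial Algorithm

### 3.1 Problem Setup

Let $S$ be a finite set and $C\subset\mathbb R^d$ a compact convex set. Each $\theta\in\mathbb R^d$ specifies a transition matrix $P_\theta$ and a cost vector $h_\theta=h(\theta,\cdot)$. Where the stationary distribution $\pi_\theta$ is unique, put $J(\theta)=\pi_\theta^\top h_\theta$.

At time $m=0,\dots,T-1$, an algorithm selects a simulation parameter $\vartheta(m)\in\mathbb R^d$ and observes $h(\vartheta(m),X_m)$. The chain then moves according to $P_{\vartheta(m)}$. The algorithm also produces iterates $\theta(0),\dots,\theta(T)\in C$. Its choices may be randomized and adaptive, and it knows the constants in the assumptions below. Our upper bounds use only the costs. Our lower bounds let the algorithm see the states as well.

Since $\nabla J$ need not vanish on $C$, we measure stationarity by
$$r(\theta)=\operatorname{dist}\big(-\nabla J(\theta),N_C(\theta)\big),$$
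where $N_C$ is the normal cone. We have $r\le\|\nabla J\|$, with equality in the interior. A point is $\varepsilon$-stationary if $r\le\varepsilon$.

The algorithm has three nested loops. Its parameters are a degree $D$, a radius $w$, a number of readings $L$, and $n_0=\lceil32\tau\rceil$. We write $\mathcal B(\theta,w)$ for the closed Euclidean ball.

### 3.2 Cost Averaging (Fastest Time-Scale)

To take a *reading* at $y$, draw $U_1,\dots,U_D$ independently and uniformly from $\{0,\dots,n_0-1\}$. Run the chain at $y$ for $U_1+\dots+U_D$ transitions and observe the next cost. Let $\hat J(y)$ be the average of $L$ successive readings.

### 3.3 Model Fitting (Intermediate Time-Scale)

Take a $w/(2D^2)$-net $\mathcal N$ of $\mathcal B(\theta,w)$ with at most $(1+4D^2)^d$ points. The *model* $\hat q$ at $\theta$ is a polynomial of degree at most $D$ that minimizes $\max_{\mathcal N}|\hat q-\hat J|$.

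### 3.4 Parameter Update (Slowest Time-Scale)

> **Algorithm 1.** Start from any $\theta\in C$ and repeat:
>
> 1. Fit the model $\hat q$ at $\theta$.
> 2. Let $\theta^+$ minimize $\hat q(y)+\frac\varepsilon2\|y-\theta\|$ over $y\in C\cap\mathcal B(\theta,w/2)$.
> 3. If $\|\theta^+-\theta\|<w/2$, return $\theta^+$. Otherwise set $\theta\leftarrow\theta^+$.

### 3.5 Two Families of Chains

The lower bounds use two constructions. In both, the cost is a component $b\in\{-1,1\}$ of the state.

The **refresh chain** has state $b$. With probability $\kappa(\theta)$, it redraws $b$ with mean $G(\theta)\in[-\frac12,\frac12]$. Otherwise it stays where it is.

The **recording chain** has a state consisting of $b$ and a list of at most $n$ symbols from a finite alphabet. It is specified by positive distributions $\mu_\theta$ on the alphabet and a function $F$ from full lists to $[-\frac12,\frac12]$.

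- If the list is empty, append a symbol drawn from $\mu_\theta$ with probability $1/n$, and otherwise do nothing.
- If the list is nonempty but not full, append a symbol drawn from $\mu_\theta$.
- If the list is full, redraw $b$ with mean $F(\text{list})$ and erase the list.

## 4. Assumptions

We use quantitative forms of Assumptions 1 and 2 of [1]. For matrices indexed by $S$, the norm is the largest absolute row sum. Write $\Pi_\theta=\mathbf 1\pi_\theta^\top$.

**Assumption 1.** For $\theta\in C$, the matrix $P_\theta$ is irreducible and aperiodic, and $Z_\theta=(I-P_\theta+\Pi_\theta)^{-1}$ satisfies $\|Z_\theta\|\le\tau$.

**Assumption 2.** The maps $\theta\mapsto P_\theta$ and $\theta\mapsto h_\theta$ are $C^s$ on $\mathbb R^d$. For every unit vector $v$,
$$\|\partial_v^jP_\theta\|\le1\quad(1\le j\le s),\qquad \|\partial_v^jh_\theta\|_\infty\le1\quad(0\le j\le s).$$

Unless stated otherwise, $s\ge3$. The setting of [1] is $s=3$. Constants $c,K>0$ may change from line to line. They, and the constants and logarithmic powers in $\tilde O$, depend only on $d$ and $s$.

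We have $\tau\ge1$ and
$$Z_\theta=\Pi_\theta+\sum_{j\ge0}(P_\theta^j-\Pi_\theta).\tag{1}$$
Hence $\|Z_\theta\|\le1+4t_{\rm mix}$. All our examples have $t_{\rm mix}\le\tau$, so the results also hold if $\tau$ denotes a bound on the mixing time.

The first lemma says that a complex perturbation of size $|z|$ increases the norm of the kernel by only $O(|z|^2)$.

**Lemma 1.** *Under Assumption 2, let $Q_z=\sum_{j=0}^sz^j\partial_v^jP_\theta/j!$ for a unit vector $v$. Then $\|Q_z\|\le1+6|z|^2$ for all complex $|z|\le1$.*

*Proof.* Fix a row $x$. Put $p_y(t)=P_{\theta+tv}(x,y)$ and $M_y=\sup_{|t|\le1}|p_y''(t)|$. Since $M_y\le|p_y''(0)|+\int_{-1}^1|p_y'''|$, we have $\sum_yM_y\le3$.

Write $p_y,p_y'$ for the values at $0$. Nonnegativity of $p_y(\pm t)$ gives
$$|p_y'|\le p_y/t+M_yt/2\qquad(0<t\le1).$$
If $p_y=0$, then $p_y'=0$. Otherwise, choosing $t=\min\{1,\sqrt{2p_y/M_y}\}$ gives $(p_y')^2/p_y\le2M_y+4p_y$. These ratios therefore sum to at most $10$. By Cauchy–Schwarz and $\sum_yp_y'=0$,
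$$\sum_y|p_y+zp_y'|\le\Big(\sum_{y:\,p_y>0}p_y\,|1+zp_y'/p_y|^2\Big)^{1/2}\le\sqrt{1+10|z|^2}\le1+5|z|^2.$$
The terms of order at least two contribute at most $|z|^2$. ∎

**Lemma 2.** *Let $\tau\ge8000$. The following chains satisfy Assumption 1 and have mixing time at most $\tau$.*

*(a) A refresh chain with $3/\tau\le\kappa\le1$. Here $J=G$. Assumption 2 holds if the directional derivatives of $\kappa$ and $\kappa G$ of orders $1,\dots,s$ are bounded by $1/2$.*

*(b) A recording chain with $n=\lfloor\tau/4000\rfloor$. Here $J(\theta)=\mathbb EF(\xi_1,\dots,\xi_n)$ with $\xi_i$ i.i.d. from $\mu_\theta$. Assumption 2 holds if $\|\partial_v^j\mu_\theta\|_1\le1$ for $1\le j\le s$.*

*Proof.* In (a), $P=(1-\kappa)I+\kappa\Pi$, so $Z=\Pi+(I-\Pi)/\kappa$. The off-diagonal entries are $\kappa(1\pm G)/2$, and the claims follow.

In (b), the chain is irreducible and has a self-loop. Between two redraws the cost is constant and independent of the time elapsed, which gives the formula for $J$. The derivative bounds pass directly from $\mu_\theta$ to $P_\theta$.

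From any state, the list is empty within $n$ steps. A new list is started within $n$ further steps with probability at least $1/2$. It produces $b=1$ after $n$ more steps with probability at least $1/4$. The chain then stays put until time $3n$ with probability at least $(1-1/n)^{3n}\ge1/64$. One column of $P^{3n}$ is thus bounded below by $1/512$. Therefore $\|P^j-\Pi\|\le2(1-1/512)^{\lfloor j/3n\rfloor}$. This bounds the mixing time, and (1) gives $\|Z\|\le1+3072n\le\tau$. ∎

**Remark 1.** Smoothness is stated only on $C$ in [1], although the Gaussian perturbations used there run the chain on all of $\mathbb R^d$. Our lower bounds hold under either reading. The upper bounds use smoothness beyond $C$. Indeed, on $[0,1]$ the refresh chain with $\kappa=3/\tau+\theta/2$ and $\kappa G=1/\tau$ has $|J^{(k)}(0)|\asymp\tau^k$.

**Remark 2.** We use the model of [1] but none of its rate theorems. GSF1 draws a fresh Gaussian vector $\eta(m)$ for every transition and sees the chain only through the product of $\eta(m)$ and the current cost. On a recording chain, that cost is a sign that is conditionally independent of $\eta(m)$, whether it is read before or after the transition. The products are then i.i.d. Gaussian, and the iterates have the same law for every $F$. Thus GSF1, as written, learns nothing about $J$ on this family.

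## 5. Finite-time analysis

This section gives the main steps and states the results. Complete proofs are in the appendix.

### 5.1 Regularity of the Average Cost

The stationary distribution is determined by about $\tau$ steps of the chain. By Lemma 1, $\tau$ powers of $Q_z$ remain bounded when $|z|\lesssim\tau^{-1/2}$. Cauchy's estimates on this disc give the following result.

**Theorem 1 (Bernstein-Type Inequality).** *Under Assumptions 1 and 2, let $\theta\in C$ and $\rho=(6n_0)^{-1/2}/64$. Then $J$ is defined and $C^s$ on $\mathcal B(\theta,\rho)$, and*
$$\|\nabla^kJ(\theta)\|_{\rm op}\le2\,k!\,\rho^{-k}=O(\tau^{k/2})\qquad(1\le k\le s).$$
*For each $D\ge s$, there is a polynomial $q_\theta$ of degree at most $D$ that agrees with $J$ to order $s$ at $\theta$ and satisfies*
$$|J(y)-q_\theta(y)|\le2^{1-D}+K_1\tau\|y-\theta\|^s\qquad\text{on }\mathcal B(\theta,\rho/2),\tag{2}$$
*with $K_1$ an absolute constant. Two-state chains attain the order $\tau^{k/2}$ for every $k\le s$.*

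### 5.2 Mean-Squared Error of Gradient and Hessian Estimates

A run of length $T$ measures $J$ to accuracy about $\sqrt{\tau/T}$. By (2), a polynomial model is this accurate up to the radius $\min\{\tau^{-1/2},(\tau T)^{-1/(2s)}\}$. Refresh chains show that both restrictions are necessary.

**Theorem 2 (Minimax Estimation Error).** *Fix $\theta\in C$ and $k\in\{1,2\}$, and let $T\ge\tau\ge\tau_0(s)$. Over all instances satisfying Assumptions 1 and 2, the minimax mean-squared error for estimating $\nabla^kJ(\theta)$ from $T$ transitions lies between $c\mathcal R_k$ and $K\mathcal R_k\log^KT$, where*
$$\mathcal R_k=\frac\tau T\,\max\{\tau,(\tau T)^{1/s}\}^k.$$

### 5.3 Finding a First-Order Stationary Point

Each round of Algorithm 1 either stops or lowers $J$ by order $\varepsilon w$. A round costs $\tilde O(\tau(\varepsilon w)^{-2})$ transitions. Taking the largest radius allowed by (2) gives the upper bound.

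**Theorem 3 (Finite-Time Upper Bound).** *Under Assumptions 1 and 2, let $0<\varepsilon\le1$ and $0<\delta\le1/3$. With the parameters of Appendix A.4 and probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-stationary point within*
$$K\Big(\tau^{5/2}\varepsilon^{-3}+\tau^{\frac{s+2}{s-1}}\varepsilon^{-\frac{3s}{s-1}}\Big)\log^K\frac{\tau}{\varepsilon\delta}$$
*transitions. The bound does not depend on $C$ or $S$. For $s=3$ it is $\tilde O(\tau^{5/2}\varepsilon^{-9/2})$.*

The lower bound has three steps.

**Step 1: The chain computes a smoothed functional.** A recording chain that averages about $\tau$ Gaussian samples centered at $\theta$ has as its objective the Gaussian smoothing of $F$ with radius $\beta\asymp\tau^{-1/2}$. Essentially any bounded function that is smooth at this scale can be produced. The optimizer receives one noisy value of $F$ in about $\tau$ transitions.

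**Step 2: A valley with many stages.** We build a valley with nearly $\sqrt\tau/\varepsilon$ stages, whose only approximate stationary points lie at its end. Each stage has a hidden exit. There are too many possible exits to search by trial.

**Step 3: Each stage is expensive.** The only other clue to an exit is a tilt of height about $\varepsilon/\sqrt\tau$. Detecting it takes nearly $\tau/\varepsilon^2$ noisy values.

**Theorem 4 (Finite-Time Lower Bound).** *Let $d\ge23$, $s\ge3$ and $\nu=\lfloor(d-1)/2\rfloor$. There are constants $\varepsilon_0,\tau_0,c>0$, depending only on $d$ and $s$, with the following property. Let $\tau\ge\tau_0$ and $0<\varepsilon\le\varepsilon_0$, and let $C$ be a cube of side $2\varepsilon_0/\varepsilon$. For every algorithm using*
$$T\le c\,\tau\Big(\frac{\sqrt\tau}{\varepsilon}\Big)^{3-30/\nu}$$
*transitions, there is an instance satisfying Assumptions 1 and 2 on which*
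$$\mathbb P\big(r(\theta(m))>\varepsilon\ \text{ for all }m\le T\big)\ge\tfrac12.$$
*In particular, $\min_{m\le T}\mathbb E\|\nabla J(\theta(m))\|^2\ge\varepsilon^2/2$.*

**Interpretation.**

- On $[-1,1]^d$, at any fixed accuracy $\varepsilon\le\varepsilon_0$, the exponent of $\tau$ lies between $5/2-15/\nu$ and $5/2$. Thus $5/2$ is the best exponent valid in all dimensions, even if constants may depend arbitrarily on $d$.
- If $\varepsilon\ge\tau^{-(s-3)/2}$, the first term in Theorem 3 dominates. The bounds then match jointly in $\tau$ and $\varepsilon$, up to $O(1/d)$ in the exponents.
- The hard instance is a Markov decision process with the known policy $\mathcal N(\theta,sI)$. The proof allows the algorithm to observe, and even choose, the actions. It therefore covers likelihood-ratio and actor-critic methods.

### 5.4 One Dimension and Lower Smoothness

**Proposition 1.** *Let $C=[-1,1]$, with $\tau$ sufficiently large and $\varepsilon$ sufficiently small. Consider returning an $\varepsilon$-stationary point with probability $4/5$.*

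*(a) For $s=3$, the minimax number of transitions is $\tau^2\varepsilon^{-3}$, up to logarithms.*

*(b) For $s=2$, it is at least $c\tau^3\varepsilon^{-4}$. Moreover, $|J'(0)|$ can be as large as $c\sqrt{\tau\log\tau}$, so Theorem 1 fails already for $k=1$.*

## 6. CONCLUSIONS

Under a bounded fundamental matrix and a three times differentiable kernel, the average cost can vary on the scale $\tau^{-1/2}$, and the exponent of $\tau$ in the cost of finding a stationary point tends to $5/2$ as the dimension grows. We have not determined the exact exponent in any given dimension $d\ge2$. For $s=3$, our bounds also leave a gap between the powers $3$ and $9/2$ of $1/\varepsilon$. Algorithm 1 is meant to show that the lower bound is sharp, and its dependence on $d$ is exponential.

## Appendix: Proofs of the Finite-Time Bounds

### A.1 Proof of Theorem 1: Regularity

Write $P,\pi,\Pi,Z$ for the objects at $\theta$. For a matrix $Q$, put $\mathcal A(Q)=n_0^{-1}\sum_{j<n_0}Q^j$. Since $(I-P)Z=I-\Pi$,
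$$\|\mathcal A(P)-\Pi\|=n_0^{-1}\|(I-P^{n_0})Z\|\le1/16.$$

Fix a unit vector $v$ and let $Q_z$ be as in Lemma 1. For $|z|\le64\rho=(6n_0)^{-1/2}$ and $j\le n_0$, we have $\|Q_z^j\|\le e$. The Schwarz lemma, applied to $\mathcal A(Q_z)-\mathcal A(P)$, gives
$$\|\mathcal A(Q_z)-\mathcal A(P)\|\le(e+1)/64\le1/16\qquad(|z|\le\rho).$$
For real $|t|\le\rho$, Taylor's theorem gives $\|P_{\theta+tv}-Q_t\|\le|t|^s$. Telescoping the powers,
$$\|\mathcal A(P_{\theta+tv})-\mathcal A(Q_t)\|\le en_0\|P_{\theta+tv}-Q_t\|\le1/16.\tag{3}$$
Consequently,
$$\|\mathcal A(Q_z)-\Pi\|\le\tfrac14\quad(|z|\le\rho),\qquad\|\mathcal A(P_y)-\Pi\|\le\tfrac14\quad(y\in\mathcal B(\theta,\rho)).\tag{4}$$

Any stationary distribution $\mu$ of $P_y$ satisfies $\mu^\top(I-\mathcal A(P_y)+\Pi)=\pi^\top$. By (4), this matrix has an inverse of norm at most $4/3$. Hence $\mu$ is unique, and
$$J(y)=\pi^\top\big(I-\mathcal A(P_y)+\Pi\big)^{-1}h_y.\tag{5}$$
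In particular, $J$ is $C^s$.

Let $\Phi(y)$ be the rational function obtained from (5) by replacing $P_y$ and $h_y$ by their Taylor polynomials of degree $s$ at $\theta$. By (4), the function $z\mapsto\Phi(\theta+zv)$ is holomorphic on $|z|\le\rho$ and bounded there by $\frac43e^\rho\le2$. Its $j$-th Taylor coefficient is therefore at most $2\rho^{-j}$ in modulus.

By (3) and the resolvent identity, $|J(\theta+tv)-\Phi(\theta+tv)|$ is at most $K_1\tau|t|^s$. It is also $o(|t|^s)$, because the Taylor remainders of $P$ and $h$ are. Thus $J$ and $\Phi$ agree to order $s$ at $\theta$, and $|\partial_v^kJ(\theta)|\le2k!\rho^{-k}$. The operator norm of a symmetric tensor on a Euclidean space is attained on the diagonal, so the derivative bound follows.

Let $q_\theta$ be the Taylor polynomial of $\Phi$ of degree $D$. On $\mathcal B(\theta,\rho/2)$ it differs from $\Phi$ by at most $\sum_{j>D}2\cdot2^{-j}=2^{1-D}$. This proves (2). Sharpness is shown in A.3. ∎

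### A.2 Accuracy of the Local Model

We use Kellogg's form of Markov's inequality [20]: on a Euclidean ball of radius $w$, a real polynomial $p$ of degree at most $D$ satisfies $\sup\|\nabla p\|\le D^2w^{-1}\sup|p|$.

**Lemma 3.** *Let $\theta\in C$, $w\le\rho/2$, $D\ge s$ and $\delta\le1/3$. Suppose that $2^{1-D}+K_1\tau w^s\le\alpha\le1$, and take $L=\lceil K\alpha^{-2}\log(D/\delta)\rceil$. Fitting the model takes at most $K\tau\alpha^{-2}D^{2d+1}\log(D/\delta)$ transitions. From any initial state, with probability at least $1-\delta$,*
$$|\hat q-J|\le9\alpha\quad\text{on }\mathcal B(\theta,w),$$
$$\|\nabla^k\hat q-\nabla^kJ\|_{\rm op}\le10\alpha(2D^2/w)^k\quad\text{on }C\cap\mathcal B(\theta,w/2),\quad k=1,2.$$

*Proof.* A reading at $y$ takes at most $Dn_0$ transitions. Started from state $x$, it has mean $(\mathcal A(P_y)^Dh_y)(x)$. By (4), any two rows of $\mathcal A(P_y)$ are within total variation distance $1/4$. This mean is therefore within $2\cdot4^{-D}\le\alpha/2$ of $J(y)$. Azuma's inequality and a union bound give $|\hat J-J|\le\alpha$ on $\mathcal N$ with probability at least $1-\delta$.

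On this event, $q_\theta$ fits the data within $2\alpha$, so $|\hat q-q_\theta|\le4\alpha$ on $\mathcal N$. By Kellogg's inequality, the supremum of a polynomial of degree at most $D$ on the ball is at most twice its maximum on $\mathcal N$. Together with (2), this gives the first bound.

For $y\in C\cap\mathcal B(\theta,w/2)$, it follows that $|\hat q-q_y|\le10\alpha$ on $\mathcal B(y,w/2)$. Apply Kellogg's inequality $k$ times and use $\nabla^kq_y(y)=\nabla^kJ(y)$. ∎

### A.3 Proof of Theorem 2: Estimation Error

**Upper bound.** Apply Lemma 3 with
$$D=s+\lceil2\log_2T\rceil,\qquad\delta=1/T,\qquad w=c\min\{\tau^{-1/2},(\tau T)^{-1/(2s)}\}.$$
Take $\alpha=K\sqrt{\tau/T}\log^KT$, large enough that at most $T$ transitions are used. If $\alpha>1$, return zero, which is accurate enough by Theorem 1. Otherwise, project $\nabla^k\hat q(\theta)$ onto the Frobenius ball of radius $K\tau^{k/2}$ and return the result. The mean-squared error is at most $K\alpha^2(D^2/w)^{2k}+K\tau^k/T$.

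**Lower bound.** Consider refresh chains with the same $\kappa$ and initial state, and with means $G_+$ and $G_-$. By convexity, the relative entropy between their transitions is at most $\frac43\kappa(G_+-G_-)^2$. By the chain rule and Pinsker's inequality, the two laws of the whole experiment are within total variation distance $1/2$ whenever
$$T\sup\kappa(G_+-G_-)^2\le3/8.\tag{6}$$
The minimax error is then at least $c\|\nabla^kG_+(\theta)-\nabla^kG_-(\theta)\|^2$.

Translate so that $\theta=0$, and let the chains depend only on the first coordinate $t$.

*First pair.* With $w=(\tau T)^{-1/(2s)}$, take
$$\kappa=3/\tau,\qquad G_\pm(t)=\pm c\sqrt{\tau/T}\,\big(\sin(t/w)+\cos(t/w)\big).$$
The derivatives of $\kappa G_\pm$ up to order $s$ are at most $3\sqrt2c$. For small $c$, Lemma 2(a) and (6) apply. The error is at least $c(\tau/T)w^{-2k}$.

*Second pair.* With $c_0=2^{-s-1}$, take
$$\kappa=3/\tau+c_0\sin^2t,\qquad G_\pm(t)=\pm\frac{c}{\sqrt T}\cdot\frac{\tau^{-1/2}+\sin t}{\kappa}.$$
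Since $(\tau^{-1/2}+\sin t)^2\le K\kappa$, we have $\kappa G_\pm^2\le Kc^2/T$ and $G_\pm^2\le Kc^2\tau/T$. Again Lemma 2(a) and (6) apply for small $c$.

As $\tau\to\infty$, the function $\sqrt{T/\tau}\,G_+(t/\sqrt\tau)$ converges near $0$, with all its derivatives, to $c(1+t)/(3+c_0t^2)$. No Taylor coefficient of this limit vanishes. For large $\tau$ we thus have
$$|G_\pm^{(k)}(0)|\ge c\sqrt{\tau/T}\,\tau^{k/2}\qquad(1\le k\le s).$$
The error is at least $c(\tau/T)\tau^k$. Taking $T=\tau$ also proves the sharpness claim in Theorem 1. ∎

### A.4 Proof of Theorem 3: Convergence of Algorithm 1

Set
$$D=s+\lceil K\log(e\tau/\varepsilon)\rceil,\qquad w=c\min\Big\{\tau^{-1/2},\Big(\frac{\varepsilon}{\tau D^2}\Big)^{1/(s-1)}\Big\},\qquad\alpha=\frac{\varepsilon w}{144D^2}.$$
For $c$ small and then $K$ large, the conditions of Lemma 3 hold. Choose $L$ as in that lemma, with failure probability $\delta/(1+16/(\varepsilon w))$ per round. With probability at least $1-\delta$, its conclusions hold in each of the first $\lfloor1+16/(\varepsilon w)\rfloor$ rounds.

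If a round does not stop, then $\hat q(\theta^+)\le\hat q(\theta)-\varepsilon w/4$. Hence
$$J(\theta^+)\le J(\theta)-\varepsilon w/4+18\alpha\le J(\theta)-\varepsilon w/8.$$
Since $|J|\le1$, there are at most $16/(\varepsilon w)$ such rounds.

In the round that stops, the ball constraint is inactive. First-order optimality gives $\operatorname{dist}(-\nabla\hat q(\theta^+),N_C(\theta^+))\le\varepsilon/2$. Therefore
$$r(\theta^+)\le\varepsilon/2+20\alpha D^2/w\le\varepsilon.$$
The total number of transitions is $\tilde O(\tau(\varepsilon w)^{-3})$, which is the stated bound. ∎

### A.5 Proof of Theorem 4: Construction of the Valley

Put $R=\varepsilon_0/\varepsilon$ and choose coordinates so that $C=[0,2R]\times[-R,R]^{d-1}$. Define
$$n=\Big\lfloor\frac{\tau}{4000}\Big\rfloor,\quad\beta=\sqrt{\frac sn},\quad M=\frac{\sqrt\tau}{\varepsilon},\quad B=M^{5/\nu},\quad\ell=B\beta,\quad N=\Big\lfloor\frac{R}{B\ell}\Big\rfloor.$$
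We fix $\varepsilon_0\le1$ in A.6 and then take $\tau_0$ large. Since $\nu\ge11$, the number of stages $N\asymp M/B^2$ is then large. In particular, $1\le B\le R/\ell$.

Write $\theta/\ell=(z,u,u')\in\mathbb R\times\mathbb R^\nu\times\mathbb R^\nu$, ignoring the last coordinate when $d$ is even. Let $x_i=u$ for even $i$ and $x_i=u'$ for odd $i$. The *exits* $p_1,\dots,p_N$ are points in the ball of radius $B$ about the origin of $\mathbb R^\nu$. Set $p_{-1}=p_0=0$.

Fix a smooth function $\psi$ that equals $1$ on $[0,1]$, equals $0$ on $[2,\infty)$, and has $\psi'<0$ on $(1,2)$. Let $\omega(x)=\sqrt{1+\|x\|^2}$, and define
$$\psi_i=\psi(\|x_i-p_i\|),\qquad\chi_i=\psi(\|x_i-p_i\|/2),\qquad\gamma_i=\omega(x_i-p_i)-\omega(x_i)-B.$$
Then $\chi_i=1$ wherever $\psi_i>0$, and $-2B\le\gamma_i\le0$. The term
$$\Omega_i=\chi_{i-1}\gamma_i+\chi_i\gamma_{i-1}$$
makes each of two consecutive exits point to the other. For a constant $A\ge1$ chosen below, put
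$$W_{2i}=\Omega_i-2A(z+B)\psi_i\quad(0\le i\le N),$$
$$W_{2i+1}=\Omega_{i+1}-2A(z+B)\psi_i\quad(0\le i<N).$$
For $jB\le z\le(j+1)B$ and $0\le j<2N$, set $\lambda=1-\psi(1+z/B-j)$ and
$$g=Az+\omega(u)+\omega(u')+(1-\lambda)W_j+\lambda W_{j+1}.$$
Replace the last two terms by $W_0$ when $z\le0$, and by $W_{2N}$ when $z\ge2NB$. The function $g$ is smooth.

**Lemma 4.** *There is $A$, depending only on $\psi$, such that every point of $C/\ell$ at which $g$ has residual less than $1/2$ satisfies $\|x_N-p_N\|<2$.*

*Proof.* At such a point, the derivative in every feasible unit direction exceeds $-1/2$. Let $\partial_i$ denote the derivative that moves $x_i$ radially away from $p_i$. The opposite direction is feasible, so $\partial_ig<1/2$ whenever $x_i\ne p_i$. Similarly, $\partial_zg<1/2$ if $z>0$, and $\partial_zg>-1/2$ if $z<2NB$. The radial derivative of $\omega$ exceeds $1/2$ at distances at least $1$. We distinguish four cases.

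*Case 1: $z=0$.* Here $g=\omega(u)+\omega(u')-B(\chi_{-1}+\chi_0)-2AB\psi_0$. As a function of $u$, this is $\omega(u)$ plus radially nondecreasing terms. Thus $\|u\|<1$ and $\psi_0=1$. Then $\partial_zg=-A$, which is impossible.

*Case 2: $2iB\le z\le(2i+1)B$, with $z>0$ and $i<N$.* Write $g=Az-2A(z+B)\psi_i+U$, where
$$U=\omega(u)+\omega(u')+(1-\lambda)\Omega_i+\lambda\Omega_{i+1}.$$
We have $|\partial_zU|\le K_0$ and $|\partial_iU|\le K_0B$, with $K_0$ depending only on $\psi$. If $\psi_i\notin[1/4,3/4]$, then $|\partial_zg|\ge A/2-K_0$. Otherwise $|\psi'(\|x_i-p_i\|)|\ge c_\psi>0$, and $\partial_ig\ge(2Ac_\psi-K_0)B$. Choose $A$ so that both lower bounds are at least $1$. This excludes the case.

*Case 3: $(2i+1)B<z<(2i+2)B$, with $i<N$.* Now
$$g=Az+\omega(u)+\omega(u')+\chi_i\gamma_{i+1}+\chi_{i+1}\gamma_i-2A(z+B)\big[(1-\lambda)\psi_i+\lambda\psi_{i+1}\big].$$
Suppose $\psi_i>0$, so that $\chi_i=1$. Since $\gamma_i\le0$, the dependence of $g$ on $x_{i+1}$ is $\omega(x_{i+1}-p_{i+1})$ plus terms that are radially nondecreasing about $p_{i+1}$. Hence $\psi_{i+1}=1$. By symmetry, $\psi_{i+1}>0$ implies $\psi_i=1$. The two values are therefore both $0$ or both $1$. Then $\partial_zg=\pm A$, which is impossible.

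*Case 4: $z\ge2NB$.* Here $\partial_zg=A(1-2\psi_N)<1/2$, so $\psi_N>0$. ∎

### A.6 Proof of Theorem 4: Realization as an Average Cost

Fix a smooth cutoff $\zeta:\mathbb R^d\to[0,1]$ that equals $1$ on $[-3,3]^d$ and vanishes outside $[-4,4]^d$. With $\Delta$ the Laplacian, define
$$G(\theta)=4\varepsilon\ell\,\zeta(\theta/R)\,g(\theta/\ell),\qquad F=\sum_{j<\nu}\frac{(-\beta^2/2)^j}{j!}\Delta^jG.$$
On the support of the cutoff, $g$ and its derivatives up to order $2\nu+1$ are bounded by $KR/\ell$. Hence
$$\|\nabla^jG\|_\infty\le K\varepsilon R\,\ell^{-j}\qquad(0\le j\le2\nu+1),$$
where $K$ does not depend on $\varepsilon_0$ or on the exits. Since $\beta\le\ell$, we have $|F|\le K\varepsilon_0$. Fix $\varepsilon_0$ so that this bound is at most $1/2$.

Let $H_t$ be convolution with $\mathcal N(0,tI)$. Differentiation gives
$$\frac{d}{dt}\,H_t\sum_{j<\nu}\frac{(-t/2)^j}{j!}\Delta^jG=\frac{(-t)^{\nu-1}}{2^\nu(\nu-1)!}H_t\Delta^\nu G.$$
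Integrate from $0$ to $\beta^2$ and use $R/\ell\le KM$. For large $\tau_0$,
$$\|\nabla H_{\beta^2}F-\nabla G\|_\infty\le K\varepsilon(R/\ell)B^{-2\nu}\le K\varepsilon M^{-9}\le\varepsilon/4.\tag{7}$$

Now use a recording chain. To generate a symbol, draw an action $\xi\sim\mathcal N(\theta,sI)$ and round it to the nearest point $[\xi]$ of a finite grid. For a full list, evaluate $F$ at the mean of the symbols. By the $L^2$ norm of the Hermite polynomials, the $j$-th directional derivative of the Gaussian density has $L^1$ norm at most $\sqrt{j!/s^j}\le1$ for $j\le s$. Lemma 2(b) gives Assumptions 1 and 2.

Without rounding, the objective would be $H_{\beta^2}F$. The likelihood-ratio formula and Cauchy–Schwarz show that rounding changes its gradient by at most
$$\operatorname{Lip}(F)\,\big(\mathbb E\|[\xi]-\xi\|^2\big)^{1/2}\sqrt{nd/s}.$$
A sufficiently large and fine grid makes this at most $\varepsilon/4$, uniformly over $\theta\in C$ and over the exits.

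Together with (7), this gives $\|\nabla J(\theta)-4\varepsilon\nabla g(\theta/\ell)\|\le\varepsilon/2$ on $C$. If $r(\theta)\le\varepsilon$, the residual of $g$ at $\theta/\ell$ is thus at most $3/8$.

Say that a point of $\mathbb R^d$ *hits* $p_i$ if its rescaled coordinates satisfy $\|x_i-p_i\|\le4$. By Lemma 4,
$$\text{every $\varepsilon$-stationary point hits }p_N.\tag{8}$$

### A.7 Proof of Theorem 4: Counting the Transitions

Start the chain with an empty list and $b=1$. Only the redraws of $b$ depend on the exits, and there are at most $T/n$ of them. We may therefore regard the algorithm as making at most $T/n$ adaptive queries. A query at $y$ returns a sign with mean $F(y)$.

Draw the exits independently and uniformly from their ball. A point independent of $p_i$ hits it with probability at most
$$\varrho=(4/B)^\nu=4^\nu M^{-5}.$$

**Truncated functions.** Define $F_i$ in the same way as $F$, but with $\psi_j$ and $\chi_j$ replaced by zero for all $j>i$. Define $F_i^\circ$ by also deleting the term $\chi_i\gamma_{i+1}$. The estimate that gave $|F|\le1/2$ applies to both. They have the following properties.

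1. $F_i$ depends only on $p_1,\dots,p_{i+1}$, and $F_i^\circ$ only on $p_1,\dots,p_i$.
2. $F(y)=F_i(y)$ if $y$ hits no $p_j$ with $j>i$. This holds because $F(y)$ depends only on $G$ near $y$.
3. $\|F_i-F_i^\circ\|_\infty\le\alpha:=K\varepsilon\ell B\asymp B^2/M$. Indeed, the deleted term and its derivatives are $O(B)$ in the rescaled coordinates.

Put $n_1=\lfloor\alpha^{-2}\rfloor\asymp M^2/B^4$. Then
$$n(N-1)n_1\asymp\tau M^3B^{-6}=\tau M^{3-30/\nu}.$$
For a small enough constant $c$ in the theorem, the queries fit into blocks $i=0,\dots,N-2$ of $n_1$ queries each.

**A modified experiment.** Answer the queries of block $i$ using $F_i$. Call a run *bad* if some query in a block $i$ hits a $p_j$ with $j>i$. By property 2, the true and modified experiments can be coupled to agree on every run that is not bad. We bound three probabilities in the modified experiment.

*Exits two or more stages ahead.* The queries of block $i$ are independent of $p_j$ for $j\ge i+2$. Such hits have total probability at most $N^2n_1\varrho$.

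*The next exit.* Fix $i$ and stop at the end of block $i$. Let $\mathbb P^\circ$ be the law obtained by answering this one block with $F_i^\circ$. Under $\mathbb P^\circ$, its queries are independent of $p_{i+1}$, so they hit it with probability at most $n_1\varrho$.

Signs with means $a,a'\in[-\frac12,\frac12]$ have $\chi^2$ divergence at most $\frac43(a-a')^2$. By successive conditioning, the likelihood ratio of the modified experiment with respect to $\mathbb P^\circ$ has second moment at most $(1+\frac43\alpha^2)^{n_1}<4$. Cauchy–Schwarz bounds the probability of hitting $p_{i+1}$ in block $i$ by $2\sqrt{n_1\varrho}$.

*The iterates.* The whole modified run is independent of $p_N$. The probability that one of the $T+1$ iterates hits $p_N$ is at most $(T+1)\varrho$.

**Combining the terms.** By (8), the probability that the true experiment has an $\varepsilon$-stationary iterate is at most
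$$N^2n_1\varrho+2N\sqrt{n_1\varrho}+(T+1)\varrho\le K\big(M^{-1}+M^{-1/2}+B^{-6}\big),$$
where we used $\tau\le M^2$. This is at most $1/2$ for large $\tau_0$. It is an average over the exits, so some fixed choice of exits satisfies the same bound. ∎

### A.8 Proof of Proposition 1

**Lower bounds.** Let $s\in\{2,3\}$ and $w=(K_2\varepsilon/\tau)^{1/(s-1)}\le1/2$. With the cutoff $\zeta$ of A.6, take refresh chains with
$$\kappa=3/\tau,\qquad G_\pm(t)=2\varepsilon\,\zeta(t)\sqrt{w^2+(t\mp w)^2}.$$
We have $|G_\pm|\le12\varepsilon$ and $|G_\pm^{(j)}|\le K\varepsilon w^{1-j}$ for $1\le j\le s$. Lemma 2(a) applies for large $K_2$ and small $\varepsilon$.

The $\varepsilon$-stationary sets are the disjoint intervals $|t\mp w|\le w/\sqrt3$. Also $|G_+-G_-|\le4\varepsilon w$. Condition (6) therefore holds when
$$T\le c\,\tau(\varepsilon w)^{-2}\asymp\tau^{\frac{s+1}{s-1}}\varepsilon^{-\frac{2s}{s-1}}.$$
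The success probability is then at most $3/4$ on one of the two instances.

**Upper bound for $s=3$.** With the parameters of A.4, Lemma 3 estimates $J'$ at a point within $\varepsilon/4$ using $\tilde O(\tau^2\varepsilon^{-3})$ transitions. Return the point if the estimate has modulus at most $\varepsilon/2$. Otherwise its sign is correct and $|J'|>\varepsilon/4$.

Test the endpoints first. If $J'(-1)>0$ or $J'(1)<0$, that endpoint is stationary. Otherwise, bisect while keeping opposite signs at the two ends. Since $|J''|\le K\tau$ by Theorem 1, the search stops after $O(\log(\tau/\varepsilon))$ tests. A union bound over the tests completes (a).

**The logarithm for $s=2$.** Let $n$ be as in Lemma 2(b) and $k=\lfloor\log_4n\rfloor$. Fix a smooth compactly supported $\phi$ with $|\phi|\le1/2$ and $\phi(t)=t$ near $0$. On the alphabet $\{0,\dots,k\}$, put
$$\mu_t(j)=c\,4^{-j}\big(1+\phi(2^jt)\big)\qquad(1\le j\le k),$$
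and give the remaining mass to $0$. For each $t$, only a bounded number of the values $\phi''(2^jt)$ are nonzero. Assumption 2 thus holds with $s=2$ for small $c$.

At $t=0$, the score $\partial_t\log\mu_t(j)$ equals $2^j$ for $j\ge1$ and is bounded for $j=0$. It has mean zero, variance of order $k$, and fourth moment $O(n)$. The sum $\Sigma$ of the scores in a full list satisfies $\mathbb E\Sigma^2\asymp nk$ and $\mathbb E\Sigma^4=O(n^2k^2)$. For the recording chain with $F=\frac12\operatorname{sign}\Sigma$, Hölder's inequality gives
$$J'(0)=\tfrac12\mathbb E|\Sigma|\ge\frac{(\mathbb E\Sigma^2)^{3/2}}{2(\mathbb E\Sigma^4)^{1/2}}\ge c\sqrt{\tau\log\tau}.\qquad∎$$
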